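# Growth thresholds on the cost of the force for global Pontryagin extremals

Claude

*Autonomous unpublished manuscript*

## Abstract

A fully actuated mechanical system on a closed Riemannian manifold is driven by a force $u$ at the cost $\int\Phi(|u|)\,dt$, where $\Phi$ is smooth, even and superlinear, with $\Phi''>0$. We ask for which $\Phi$ all Pontryagin extremals exist for all time. Under the Orlicz condition $\Delta^2$, which holds for every cost $\exp(r^\beta)$, we obtain two exact criteria. In dimension at least four, the extremals are global for every mass tensor and every potential if and only if $\int^\infty(\log\Phi)^{1/2}r^{-3/2}dr=\infty$. For a given negatively curved mass tensor and a given potential, they are global if and only if $\int^\infty(\log\Phi)^{3/4}r^{-3/2}dr=\infty$. The critical exponents are $\beta=1$ and $\beta=2/3$. Below the second threshold, one hyperbolic closed geodesic suffices for blow-up. This applies to the double pendulum.

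## Introduction

The mass tensor of an articulated system is a Riemannian metric, and the optimal control of such a system can be written covariantly. Rojas-Quintero *et al.* [10] did this for a quadratic cost. Dubois, Ramírez-de-Ávila and Rojas-Quintero [1] extended the adjoint equation to a general invariant cost. A shooting method integrates these equations from trial initial data, so it needs the solution to reach the final time. Since the cost is now a free choice, a question arises: *which costs guarantee that no solution blows up?*

For a quadratic cost and no potential, the extremals are the Riemannian cubics of Noakes, Heinzinger and Paden [7]. The closest earlier work is by Pauley and Noakes [9]. They showed that cubics extend indefinitely on complete locally symmetric spaces of non-negative curvature, and that some do not in strictly negative curvature. Existence for boundary value problems is a different matter (see Schrader [11]), and necessary conditions for the $L^\infty$ cost were given by Noakes [6]. We know of no earlier criterion for global existence in terms of the cost. We give two, for costs $\Phi(|u|)$ satisfying the condition $\Delta^2$ recalled below. One concerns all mass tensors at once, in dimension at least four. The other concerns any single mass tensor of negative curvature.

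Section 1 sets up the equations. Section 2 introduces the growth conditions and proves a general existence result. Section 3 produces blow-up along a hyperbolic closed geodesic, and Section 4 shows that this result is optimal in negative curvature. Section 5 builds a surface on which the force accelerates the system more efficiently. Section 6 places this surface in a closed manifold and deduces the general criterion.

## 1) Pontryagin framework for a radial cost

Let $Q$ be a closed manifold of dimension $n\ge2$, with a smooth mass tensor $M=\langle\cdot,\cdot\rangle$ and a smooth potential $V$, normalized by $V\ge0$. Vectors and covectors are identified by $M$, and $D$ is the covariant time derivative. The curvature convention is $\langle R(\xi,\zeta)\zeta,\xi\rangle=K|\xi\wedge\zeta|^2$, where $K$ is the sectional curvature.

The running cost is $\gamma=\Phi(|u|)$. **Throughout, $\Phi$ is smooth and even, $\Phi(0)=0$, $\Phi''>0$, and $\Phi'(r)\to\infty$ as $r\to\infty$.** Put $h=(\Phi')^{-1}$ and $\Psi(x)=\int_0^xh$. Then $0\le\Psi(x)\le xh(x)$ and $\Psi(x)/x\to\infty$.

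The dynamics, the adjoint equation and the optimality condition $\xi=\partial\gamma/\partial u$ of [1] form the smooth system

$$
\dot q=\zeta,\qquad D\zeta=u-\nabla V,\qquad D^2\xi+R(\xi,\zeta)\zeta+\nabla^2V\cdot\xi=0,\qquad u=h(|\xi|)\frac{\xi}{|\xi|}.\tag{1}
$$

The curvature term has the sign found in Theorem 1 of [1] and in the proof of its Proposition 3. An *extremal* is a maximal solution of (1). It is *global* if it is defined on $\mathbb R$, and it *blows up* otherwise. The system is reversible, so we consider only the future. We write

$$
x=|\xi|,\qquad v=|\zeta|,\qquad h=h(x)=|u|,\qquad P=\langle\xi,\zeta\rangle,\qquad E=\tfrac12v^2+V.
$$

The letters $c,C$ denote positive constants that may change from line to line, and $A\asymp B$ means $cB\le A\le CB$.

**Proposition 1. First integral and continuation**

*The quantity $H=\Psi(x)-\langle D\xi,\zeta\rangle-\langle\xi,\nabla V\rangle$ is constant along an extremal, and*

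$$
\dot P=xh+\Psi(x)-H-2\langle\xi,\nabla V\rangle,\qquad \dot E=\frac hx\,P.\tag{2}
$$

*If the extremal ends at a finite time, then both $v$ and $x$ are unbounded near that time.*

• Proof of Proposition 1.

We have $\frac d{dt}\Psi(x)=\langle u,D\xi\rangle$ and $\langle R(\xi,\zeta)\zeta,\zeta\rangle=0$. The three identities follow by differentiation. On a bounded time interval, a bound on $x$ gives a bound on $u$, hence on $v$. A bound on $v$ gives bounds on $\xi$ and $D\xi$, through the linear adjoint equation. In either case the solution stays in a compact set and can be continued. □

Where $v>0$, let $s$ be the arc length and $\tau=\zeta/v$ the unit tangent. Along an extremal, a prime denotes covariant differentiation in $s$. Put

$$
\rho=\frac{1+h}{v^2},\qquad N=|\xi|+|\xi'|.
$$

Since $D^2\xi=v^2\xi''+vv'\xi'$, the system (1) gives

$$
\tau'=O(\rho),\qquad v'/v=O(\rho),\qquad \xi''+R(\xi,\tau)\tau=O(\rho N).\tag{3}
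$$

When $\rho$ is small, the path is thus almost a geodesic and $\xi$ is almost a Jacobi field.

## 2) Growth conditions on the cost

Define

$$
k(\ell)=h(e^\ell),\qquad I_p(\Phi)=\int^\infty\frac{(\log\Phi(r))^p}{r^{3/2}}\,dr\qquad(0<p\le1).
$$

Only the convergence of $I_p$ at infinity matters. Following Krasnosel'skii and Rutickii [5], we say that $\Phi$ satisfies **$\Delta^2$** if $\Phi(r)^2\le\Phi(Br)$ for some $B>1$ and all large $r$. A cost equal to $\exp(r^\beta)$ for large $r$, with $\beta>0$, satisfies $\Delta^2$. For this cost, $I_p=\infty$ exactly when $\beta\ge1/(2p)$.

**Proposition 2. The growth conditions in terms of $k$**

*We have $I_p(\Phi)<\infty$ if and only if $\int^\infty\ell^{p-1}k(\ell)^{-1/2}d\ell<\infty$. If $\Phi$ satisfies $\Delta^2$, then for each $A>1$*

$$
k(A\ell)\le C_A\,k(\ell)\qquad(\ell\ge1).\tag{4}
$$

*In particular, $k$ then grows at most polynomially.*

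• Proof of Proposition 2.

Write $k^{-1/2}=\frac12\int_k^\infty r^{-3/2}dr$ and exchange the integrals:

$$
\int_0^\infty\ell^{p-1}k(\ell)^{-1/2}d\ell=\frac1{2p}\int_{h(1)}^\infty(\log\Phi'(r))^p\,r^{-3/2}dr.
$$

For $r\ge1$, convexity gives $\Phi(r)/r\le\Phi'(r)\le\Phi(2r)/r$. This proves the first claim. Under $\Delta^2$, the same inequalities give $\Phi'(r)^2\le\Phi(2Br)/r^2\le\Phi'(2Br)$ for large $r$. Hence $k(2\ell)\le2Bk(\ell)$ for large $\ell$, and (4) follows by iteration. □

**Proposition 3. Global existence for every system**

*If $I_{1/2}(\Phi)=\infty$, all extremals are global, for every $(Q,M,V)$.*

• Proof of Proposition 3.

Let $\bar v(t)=1+\max_{[0,t]}v$ and $Y=|\xi|+|D\xi|/\bar v$. These functions are locally Lipschitz, and $\bar v$ is nondecreasing. The adjoint equation gives $\dot Y\le C_0\bar vY$ almost everywhere. Therefore $x\le e^L$, where $L=L_0+C_0\int_0^t\bar v$ and $L_0\ge1$ is large enough.

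It follows that $\dot{\bar v}\le Ck(L)$, so $\frac d{dt}\bar v^2\le Ck(L)\dot L$. Since $k$ increases, $\bar v^2\le CLk(L)$, that is,

$$
\dot L\le C\sqrt{Lk(L)}.
$$

By Proposition 2, $L$ is bounded on bounded time intervals. Proposition 1 concludes the proof. □

This integration is the classical one behind the condition of Keller [4] and Osserman [8]. Most of the work below concerns whether the resulting condition is necessary.

## 3) Blow-up along a hyperbolic closed geodesic

A closed geodesic is *hyperbolic* if its linearized Poincaré map has no eigenvalue of modulus one.

**Theorem 1. Blow-up below the exponent 2/3**

*Suppose that $\Phi$ satisfies $\Delta^2$ and $I_{3/4}(\Phi)<\infty$. If $M$ has a hyperbolic closed geodesic, then for every potential some extremal blows up.*

• Proof of Theorem 1.

We use the retraction argument of Ważewski [12].

*A tube and a cone.* By Floquet theory, after doubling the period, there are coordinates $(\theta,y_+,y_-)$ along the closed orbit in the unit tangent bundle in which the geodesic flow reads

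$$
\theta'=1+O(|y|),\qquad y_\pm'=A_\pm y_\pm+O(|y|^2),\qquad \pm\langle A_\pm y_\pm,y_\pm\rangle\ge c|y_\pm|^2.
$$

Consider the tube $|y_\pm|\le\delta$, and an extremal with $\rho\le\varepsilon$. Take $\delta$ small, and then $\varepsilon$ small compared with $\delta$. By (3), $(q,\tau)$ crosses the face $|y_+|=\delta$ strictly outwards and the face $|y_-|=\delta$ strictly inwards.

Apply Floquet theory also to the Jacobi equation along the geodesic. We obtain linear coordinates $X=(X_+,X_0)$ for $(\xi,\xi')$, periodic in $\theta$, in which the equation reads $X_+'=B_+X_+$, $X_0'=B_0X_0$. Here $X_+$ corresponds to the multipliers of modulus greater than one. For suitable scalar products and some $\mu>0$,

$$
\langle B_+X_+,X_+\rangle\ge4\mu|X_+|^2,\qquad \langle B_0X_0,X_0\rangle\le\mu|X_0|^2.
$$

Extend these coordinates smoothly over the tube. Along our extremal, (3) changes the coefficient matrix by $O(\delta+\varepsilon)$. Hence the cone $|X_0|\le|X_+|$ is forward invariant, and $|X_+|'\ge2\mu|X_+|$ inside it.

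*Initial data.* Unstable Jacobi fields are normal to the geodesic. Add a small positive multiple of $(\tau,\tau)$ to the data of one of them at $\theta=0$. This gives a vector $X_*$ in the open cone with $\langle\xi,\tau\rangle>0$ and $\langle\xi',\tau\rangle>0$. If $\delta$ is small, both inequalities hold over the whole disc

$$
\mathcal D=\{\theta=0,\ y_-=0,\ |y_+|\le\delta\}.
$$

Start at a large value $s=s_0$ from a point of $\mathcal D$, with

$$
X=e^{2\mu s_0}X_*,\qquad v^4=s_0k(s_0)^2.
$$

The constants below depend neither on $s_0$ nor on the point of $\mathcal D$.

By (4), initially $\rho\le Cs_0^{-1/2}$. Also $H\le Nv^2(C\rho-c)$ at $s_0$, so $H\to-\infty$ as $s_0\to\infty$. Since $\Psi(x)-2x\max|\nabla V|$ is bounded below, (2) gives $\dot P\ge xh$ for large $s_0$. Thus $P$ is positive and increasing, $E$ is increasing, and $E\asymp v^2$.

*Growth of the speed.* Let $J$ be the maximal interval starting at $s_0$ on which the extremal lies in the tube and satisfies $\rho\le\varepsilon$. On $J$ we have $e^{\mu s}\le N\le e^{Cs}$. Moreover, $N$ and $v$ vary by bounded factors on intervals of unit length.

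If $[s,s+1]\subset J$ and $0<d\le1$, Taylor's formula in a parallel frame gives

$$
d\,N(s)\le3\max_{[s,s+1]}x+Cd^2N(s).
$$

Fixing $d$ small, we find $\max_{[s,s+1]}x\ge cN(s)$. Since $|x'|\le N$, there is a subinterval of length at least $c$ on which

$$
x\ge cN(s),\qquad h\ge k(\mu s/2)\ge ck(s).
$$

Integrating $P'\ge xh/v$ there gives $P(s+1)\ge cN(s)k(s)/v(s)$. If $s+2\in J$, we next integrate $E'=hP/(xv)$ over the corresponding subinterval of $[s+1,s+2]$. We obtain

$$
E(s+2)^2-E(s)^2\ge c\,k(s)^2.
$$

For $s\ge4s_0$, sum these inequalities over disjoint intervals in $[s/2,s]$. For $s\le4s_0$, use the initial value of $E$. In both cases (4) yields

$$
v(s)^4\ge c\,s\,k(s)^2\qquad(s\in J).\tag{5}
$$

On the other hand $h\le k(Cs)\le Ck(s)$. Hence $\rho\le Cs_0^{-1/2}<\varepsilon/2$ on $J$, for large $s_0$. All variables are bounded on bounded parts of $J$. Thus $J$ can end only by an exit through the face $|y_+|=\delta$.

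*A trapped extremal.* Suppose that all extremals issued from $\mathcal D$ exit. By transversality, the value of $y_+$ at the exit depends continuously on the initial point. This retracts a disc onto its boundary, which is impossible. So $J=[s_0,\infty)$ for one of these extremals. By (5) and Proposition 2, it covers this infinite length in the time

$$
\int_{s_0}^\infty\frac{ds}v\le C\int_{s_0}^\infty s^{-1/4}k(s)^{-1/2}ds<\infty.\qquad\square
$$

The theorem applies to the planar double pendulum, with or without gravity. Its mass tensor depends only on the elbow angle $q^2$, and $M_{11}=A+B\cos q^2$ with $A>B>0$. Locally it has the form $dy^2+f(y)^2d\theta^2$, with $f^2=M_{11}$. The folded position $q^2=\pi$ is a nondegenerate minimum of $f$. It is therefore a closed geodesic along which $K=-f''/f<0$, and such a geodesic is hyperbolic.

## 4) Exact threshold in negative curvature

**Theorem 2. Global existence for a negatively curved mass tensor**

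*Suppose that $\Phi$ satisfies $\Delta^2$ and that $M$ has negative sectional curvature. For any given potential, all extremals are global if and only if $I_{3/4}(\Phi)=\infty$.*

• Proof of Theorem 2.

A closed negatively curved manifold has a closed geodesic, and this geodesic is hyperbolic. Theorem 1 thus gives one implication. Conversely, let $K\le-\alpha^2$ with $\alpha>0$, and suppose that an extremal ends at a finite time $t^*$. We prove that $I_{3/4}<\infty$. All estimates hold on an interval $[t_0,t^*)$, which we shorten finitely many times.

*Monotonicity.* Where $x>0$, we have $\ddot x\ge\langle D^2\xi,\xi\rangle/x\ge-\omega^2x$ for a constant $\omega>0$. Near $t^*$, the function $\phi=\cos(\omega(t^*-t))$ is positive and increasing. Then $\dot x\phi-x\dot\phi$ is nondecreasing as long as $x>0$. It is positive at some such time, because $x/\phi$ is unbounded. From that time on, $x$ increases to infinity.

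Put $\ell=\log x$, so that $h=k(\ell)$. By (2),

$$
xh\le\dot P\le3xh.
$$

Since $E$ is unbounded, $P$ must become positive. Then $E$ increases to infinity, and $E\asymp v^2$.

*A lower bound on the speed.* On $[t-1/v(t),t]$ we have $x\le x(t)$ and $|D^2\xi|\le Cv(t)^2x(t)$. Taylor's formula gives

$$
|D\xi|\le Cvx,\qquad\text{hence}\qquad N\le Cx,\qquad \dot\ell\le Cv.
$$

So $\ell$ varies by a bounded amount on $[t-1/v(t),t]$. Integrating $\dot P$ over this interval and using (4), we get $P\ge cxh/v$. Consequently $\frac d{dt}E^2\ge cvh^2\ge ck(\ell)^2\dot\ell$, and

$$
v^4\ge c\,\ell\,k(\ell)^2,\qquad \rho\le C\ell^{-1/2}\longrightarrow0.\tag{6}
$$

*A logistic inequality.* Let $Z=\ell'=\langle\xi',\xi\rangle/x^2\ge0$, and let $\xi^\perp$ be the component of $\xi$ normal to $\tau$. The conservation of $H$ gives $\langle\xi',\tau\rangle=O(\rho x)$. Hence $\langle\xi',\xi^\perp\rangle=x^2(Z+O(\rho))$. By (3),

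$$
Z'=\frac{|\xi'|^2+\langle\xi'',\xi\rangle}{x^2}-2Z^2\ge\frac{|\xi'|^2+\alpha^2|\xi^\perp|^2}{x^2}-2Z^2-C\rho.
$$

Since $|\xi'|^2+\alpha^2|\xi^\perp|^2\ge2\alpha\langle\xi',\xi^\perp\rangle$, we obtain

$$
Z'\ge2Z(\alpha-Z)-C\rho.\tag{7}
$$

As $\rho\to0$, the level $Z=\alpha/2$ can eventually be crossed only upwards. Two cases remain. Put $F(\ell)=\ell^{1/4}k(\ell)^{1/2}$.

*First case: $Z\ge\alpha/2$ near $t^*$.* By (3), $(x/v)'\ge\frac\alpha4\,x/v$. Since $h$ increases,

$$
P\le C+3h\int\frac xv\,ds\le C\,\frac{hx}v.
$$

Thus $(E^2)'\le Ch^2\le Ck(\ell)^2\ell'$. This gives $v\le CF(\ell)$, and so $\dot\ell\le CF(\ell)$.

*Second case: $Z<\alpha/2$ near $t^*$.* Now (7) gives $\alpha\ell'\le Z'+C\rho$. Since $Z$ is bounded, $\ell\le C+C\int\rho v\,dt$. By (6), $\rho v\le C\ell^{-1/4}k(\ell)^{1/2}\le CF(\ell)$.

In both cases $\ell(t)\le L(t):=C+C\int_{t_0}^tF(\ell)\,dt$. Since $F$ increases, $\dot L\le CF(L)$. But $L$ tends to infinity in finite time, so $\int^\infty dL/F(L)<\infty$. By Proposition 2, this means $I_{3/4}<\infty$. □

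## 5) A surface with a sequence of lenses

In the first case above, $\xi$ grows exponentially with arc length but is almost normal to the motion, so the force does little work. To reach the bound of Proposition 3, we alternate this growth with long stretches on which the force is tangential. A small region of positive curvature, which we call a lens, switches from the first regime to the second. In this section $\Phi$ satisfies $\Delta^2$.

Consider (1) on an oriented surface, with $V=0$ and $H=0$. Let $\nu$ be the unit normal to the path and $\kappa$ its geodesic curvature. Put

$$
m=v\langle\xi,\nu\rangle,\qquad W=\sqrt{P^2+m^2}=xv.
$$

The number $m$ is the oriented area of $(\zeta,\xi)$. Since $u$ is parallel to $\xi$, we have $m'=\langle D\xi,\nu\rangle$. The condition $H=0$ reads $\langle D\xi,\tau\rangle=\Psi/v$. Hence $m''=-Km-\kappa\Psi/v$. Together with (1) and (2), this gives

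$$
\kappa=\frac{hm}{v^2W},\qquad (v^2)'=\frac{2hP}W,\qquad \frac{hW}{v^2}\le P'\le\frac{2hW}{v^2},\tag{8}
$$

$$
m''=-(K+g)\,m,\qquad 0\le g:=\frac{h\Psi}{xv^4}\le\rho^2.\tag{9}
$$

Fix a nonzero smooth function $\chi\ge0$ with compact support in $(0,1)$. The lens of strength $a$ is the metric

$$
G_a=dy^2+\big(\cosh y-\tfrac12a\chi(\sigma)y^2\big)^2d\sigma^2.
$$

Note that $(\mathbb R^2,G_0)$ is the hyperbolic plane in Fermi coordinates. The axis $y=0$ is a geodesic of $G_a$, along which $K=-1+a\chi$.

Let $m_a$ solve $m_a''=(1-a\chi)m_a$ with $m_a(0)=m_a'(0)=1$. By Sturm comparison, there is a least $a_1>0$ for which $m_{a_1}$ vanishes in $[0,1]$. Zeros are simple, so this zero is at $1$. On $[0,a_1)$, the function $r(a)=m_a'(1)/m_a(1)$ therefore goes from $1$ to $-\infty$, and

$$
\frac{dr}{da}=-\frac1{m_a(1)^2}\int_0^1\chi m_a^2<0.
$$

Let $a_*$ satisfy $r(a_*)=-1$. The lens $G_{a_*}$ turns a growing Jacobi field into a decaying one. We keep $a$ in a compact neighbourhood of $a_*$ inside $(0,a_1)$, and fix $\delta>0$ so that these $G_a$ are positive definite for $|y|\le\delta$.

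We call the data of an extremal *admissible at $S$* if $H=0$, $P\ge0$, and

$$
e^{S/2}\le m\le W\le e^{2S},\qquad \Big|\frac{m'}m-1\Big|\le\frac1S,\qquad \frac S{20}\,k\Big(\frac S{40}\Big)\le v^2\le2Sk(2S).\tag{10}
$$

Such data exist: take $P=0$, $m=m'=e^S$, any allowed $v$, and $\langle D\xi,\tau\rangle=\Psi/v$.

**Proposition 4. Passage through one lens**

*Let $S$ be large. Start at $s=S$ from the origin, tangentially to the positive axis, with data admissible at $S$. Use the metric $G_a$ until $s=S+1$, and the hyperbolic plane $G_0$ afterwards. There is a value $a=a_*+O(1/S)$ for which the solution exists on $[S,10S]$, has nondecreasing speed, satisfies $\kappa=O(1/S)$, and ends with data admissible at $10S$. The constants do not depend on $S$ or on the data.*

• Proof of Proposition 4.

*Bounds valid for all $a$.* By (8), $P$ and $v$ are nondecreasing. As long as $W\le e^{20S}$, we have $h\le k(20S)$, so $\rho\le C/S$ by (4) and (10). On $[S,S+1]$ the path is then $O(1/S)$-close to the axis in $C^1$, and

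$$
K=-1+a\chi(s-S)+O(1/S).
$$

In particular, the path has passed the support of $\chi$ at $s=S+1$. Afterwards $K=-1$.

By (8) and (9), the function $U=P+|m|+|m'|$ satisfies $U'\le CU$ on $[S,S+1]$, and $U'\le(1+C/S)U$ afterwards. Hence $W\le Ce^{11S}<e^{20S}$ up to $s=10S$. These bounds therefore hold on the whole interval. Moreover, by (8) and (4),

$$
v^2\le2Sk(2S)+18Sk(20S)\le20Sk(20S)\le S^C.\tag{11}
$$

*Choice of $a$.* On $[S,S+1]$, comparison of (9) with the equation of $m_a$ gives $m\asymp m(S)$. For $z=m'/m$, it also gives $z(S+1)=r(a)+O(1/S)$. With a large fixed $C_1$, the values $a=a_*-C_1/S$ and $a=a_*+C_1/S$ thus yield, respectively,

$$
z(S+1)\ge-1+1/S\qquad\text{and}\qquad z(S+1)<-1.
$$

After $S+1$ we have $m''=(1-g)m$ and $z'=1-z^2-g$, with $0\le g\le C/S^2$.

For the first value, $z'\ge(1+z)/2$ as long as $z\le0$. So $z$ becomes positive within a length $O(\log S)$, and then $m,m'$ stay positive. For the second value, $z<-1$ until $m$ vanishes, if it does, and afterwards $m,m'$ stay negative. Thus $m'(2S)$ has opposite signs for these two values. Choose $a$ between them so that $m'(2S)=0$.

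With $\lambda=1-C/S^2$, comparison from the point $2S$ shows that $m>0$ on $[S+1,10S]$ and that

$$
\cosh\big(\lambda(s-2S)\big)\le\frac{m(s)}{m(2S)}\le\cosh(s-2S),\qquad \lambda\tanh(8\lambda S)\le z(10S)\le1.
$$

Consequently

$$
m(s)\asymp m(S)\,e^{|s-2S|-S}.\tag{12}
$$

For large $S$, this gives $m(10S)\ge e^{5S}$ and $|z(10S)-1|\le1/(10S)$.

*Gain of speed.* On $[S,S+1]$ we have $x\ge m/v\ge1$, so $h\ge k(0)$. Then (8) and (11) give $P(S+1)\ge S^{-C}m(S)$. On $[3S/2,2S]$, it follows from (11) and (12) that

$$
m\le Ce^{-S/2}m(S)\le P,\qquad x\ge P/v\ge e^{S/4}.
$$

By (8), $(v^2)'\ge k(S/4)$ on this interval. Hence $v(10S)^2\ge\frac S2k(S/4)$, which is the last condition required at $10S$. □

**Proposition 5. Blow-up on a strip**

*Suppose also that $I_{1/2}(\Phi)<\infty$, and put $S_j=10^j$. There are an integer $j_0\ge2$ and a smooth metric $G$ on $\mathbb R\times[-\delta,\delta]$ with the following properties.*

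1. *$G=G_0$ outside the cells $S_j-1<\sigma<S_j+2$, $j\ge j_0$.*
2. *The metric $G^j$ of the $j$-th cell, translated to $-1\le\sigma\le2$, satisfies $\|G^j-G_{a_*}\|_{C^i}\le C_i10^{-j}$ for every $i$.*
3. *For $V=0$, a solution of (1) stays in $\{\sigma\ge S_{j_0},\ |y|\le\delta/2\}$ and reaches infinite speed in finite time.*

• Proof of Proposition 5.

Apply Proposition 4 successively for $S=S_j$, $j\ge j_0$, with $j_0$ large. The final data of each stage, read in the frame $(\tau,\nu)$, serve as initial data for the next. Call $a_j$ the strengths obtained. By (10), the speed tends to infinity. By (4) and Proposition 2, the total time is at most

$$
C\sum_j\sqrt{\frac{S_j}{k(S_j)}}\le C\int_1^\infty\frac{ds}{\sqrt{sk(s)}}<\infty.
$$

It remains to fit the stages into one strip. The arc $S_j+1\le s\le S_{j+1}$ lies in a copy $\Pi_j$ of the hyperbolic plane. Let $f_j:(\mathbb R^2,G_0)\to\Pi_j$ be oriented Fermi coordinates along its chord, with the initial point at $(S_j+1,0)$.

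In the hyperboloid model we have $q''=q+\kappa\nu$, and $\sinh y$ is a linear function of $q$. Therefore

$$
|(\sinh y)''-\sinh y|\le|\kappa|\cosh y.
$$

Since $y$ vanishes at both ends, the maximum principle gives $|\tanh y|\le\max|\kappa|$. Thus $\sinh y$ and its second derivative are $O(1/S_j)$, and so is $y'$. The path has unit speed, so $\sigma'=1+O(S_j^{-2})$. In these coordinates the whole arc is therefore $(s,0)+O(1/S_j)$ in $C^1$.

The plane $\Pi_j$ carries two other oriented Fermi charts. The chart $f_j^-$ is inherited from the $j$-th lens, with $\sigma$ shifted by $S_j$. The chart $f_j^+$ follows the geodesic tangent to the arc at its final point, which it places at $(S_{j+1},0)$. Each isometry $f_j^{-1}f_j^\pm$ moves the unit vector $\partial_\sigma$ at the corresponding end by $O(1/S_j)$. An oriented isometry depends smoothly on the image of one unit vector. Hence $f_j^{-1}f_j^\pm$ is $O(1/S_j)$-close to the identity, in every $C^i$, within any fixed distance of that end.

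Interpolating with fixed cut-off functions, we get an embedding $F_j$ of $[S_j,S_{j+1}+1]\times[-\delta,\delta]$ into $\Pi_j$ such that

$$
F_j=f_j^-\ \ (\sigma\le S_j+1),\qquad F_j=f_j\ \ (S_j+2\le\sigma\le S_{j+1}-1),\qquad F_j=f_j^+\ \ (\sigma\ge S_{j+1}),
$$

and $f_j^{-1}F_j-\mathrm{id}=O(1/S_j)$ in every $C^i$. The arc lies in the image of $|y|\le\delta/2$.

Define $G$ as the translated lens $G_{a_j}$ on $[S_j,S_j+1]$, as the pull-back of the metric of $\Pi_j$ by $F_j$ on $[S_j+1,S_{j+1}]$, and as $G_0$ for $\sigma\le S_{j_0}$. Since $\chi$ vanishes near $0$ and $1$, the metrics and the solutions join smoothly. The three properties follow. □

## 6) Exact threshold for a general mass tensor

**Theorem 3. Costs giving global extremals for all systems**

*Suppose that $\Phi$ satisfies $\Delta^2$, and let $Q$ be any closed manifold of dimension $n\ge4$. All extremals are global for every smooth mass tensor and every potential on $Q$ if and only if $I_{1/2}(\Phi)=\infty$. If the integral converges, blow-up occurs with $V=0$ for a smooth mass tensor depending on $\Phi$.*

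• Proof of Theorem 3.

By Proposition 3, we may suppose $I_{1/2}<\infty$. A solution of (1) with $V=0$ on a totally geodesic surface is also a solution in the ambient manifold. So it suffices to immerse the relevant part of the strip of Proposition 5 as such a surface. We wind it around a torus so that all its lenses pass through one box, at heights $1/j$. The way of making the orbits of a flow geodesic is classical (see Gluck [2]).

*The winding.* Take coordinates $\theta,\varphi\in\mathbb R/10\mathbb Z$, $|z|<1$ and $|y|<\delta$. Choose smooth functions as follows:

- $\phi_j(z)\in[0,1]$, with disjoint supports, equal to $1$ near $z=1/j$, and with $\|\phi_j\|_{C^i}\le C_ij^{2i}$;
- $p(\varphi)\in[0,1]$, supported in $(4,5)$ and equal to $1$ on some interval;
- $b(\varphi)\ge0$, supported in $(5,6)$ and of integral $1$.

There is a number $\varepsilon_j\in(0,1)$ with

$$
\int_0^{10}\frac{d\varphi}{1-p+\varepsilon_jp}=9S_j.
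$$

The denominator is at least $\varepsilon_j$, so $\varepsilon_j=O(10^{-j})$. Hence $w=1-p+p\sum_{j\ge j_0}\varepsilon_j\phi_j(z)$ is smooth. Consider the vector field

$$
\mathcal X=\partial_\theta+w\,\partial_\varphi-bz^2\partial_z.
$$

Parametrize an orbit by $\sigma$, with $(\theta,\varphi,z)=(0,0,1/j_0)$ at $\sigma=S_{j_0}$. A turn in $\varphi$ starting at height $1/j$ takes the time $9S_j$ and increases $1/z$ by one. So the orbit is at $(0,0,1/j)$ when $\sigma=S_j$. For $\sigma>S_{j_0}-1$, it visits the sector $-3<\varphi<4$ only when $-3<\sigma-S_j<4$ for some $j$. At these times $\varphi=\theta$ and $z=1/j$.

*The metric.* Let $\eta$ be a smooth function with values in $[0,1]$, supported in $(-1,1)$ and equal to $1$ near $0$. Regard $G_0$, $G_{a_*}$ and $G^j$ as metrics in the variables $(\theta,y)$. Put

$$
\mathcal G=G_0+\eta(\varphi-\theta)\Big[G_{a_*}-G_0+\sum_{j\ge j_0}\phi_j(z)\,(G^j-G_{a_*})\Big],
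$$

where the bracket is extended by zero outside $-1\le\theta\le2$. The series converges in every $C^i$, since its terms are $O(j^{2i}10^{-j})$. The form $\mathcal G$ is positive definite in $(d\theta,dy)$, being a convex combination of such forms. Therefore

$$
M=\mathcal G+(d\varphi-w\,d\theta)^2+(dz+bz^2d\theta)^2
$$

is a smooth Riemannian metric.

Let $\Sigma$ be the product of the half-orbit $\sigma>S_{j_0}-1$ with the interval $|y|<\delta$. The last two squares vanish on $\Sigma$. The correction to $G_0$ is supported in the sector $-3<\varphi<4$. During the $j$-th visit to this sector, $\eta(\varphi-\theta)=\phi_j(z)=1$ near $\Sigma$. Hence the metric induced on $\Sigma$ is exactly $G$.

Near a point of $\Sigma$, use coordinates $(\theta,y,e_1,e_2)$, where $e_1,e_2$ are first integrals of $\mathcal X$ independent of $y$. The last two squares involve only $de_1$ and $de_2$, so $M$ is block diagonal. By the preceding paragraph, the block $\mathcal G$ is locally independent of $e_1,e_2$. The Christoffel symbols with two lower indices tangent to $\Sigma$ and a normal upper index therefore vanish. Thus $\Sigma$ is totally geodesic.

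*The closed manifold.* Take the product with a flat open cube of dimension $n-4$. The resulting manifold is diffeomorphic to a tubular neighbourhood of a standard two-torus in $\mathbb R^n$, so it embeds in a chart of $Q$. The solution of Proposition 5 stays in the compact set $0\le z\le1/2$, $|y|\le\delta/2$, over the centre of the cube. A partition of unity gives a smooth metric on $Q$ that agrees with ours near this set. This metric has an extremal that blows up. □

## Conclusion

Blow-up was known for the quadratic cost in negative curvature [9]. It persists for costs growing much faster than any power, and within the class $\Delta^2$ it stops at an explicit threshold. For $\Phi(r)=\exp(r^\beta)$ at infinity, the results on closed manifolds are as follows.

| Exponent | Negative curvature, any potential | General mass tensor |
|---|---|---|
| $\beta\ge1$ | all extremals are global | all extremals are global |
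| $2/3\le\beta<1$ | all extremals are global | blow-up for some metric on each manifold of dimension at least 4 |
| $0<\beta<2/3$ | some extremal blows up | blow-up whenever there is a hyperbolic closed geodesic |

An exponential cost thus makes the shooting map defined everywhere, for every final time and every system considered here. These statements concern the initial value problem for (1), not the existence of minimizers with prescribed end states.

Two questions remain open. The metric of Theorem 3 is an abstract one in dimension at least four, and we do not know whether such an example exists in lower dimension or among rigid linkages. In particular, for the double pendulum we have proved blow-up for $\beta<2/3$ and global existence for $\beta\ge1$, but the intermediate range is not settled.
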